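# Doubly Robust Evaluation of Learning Algorithms: A Computational Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study offline evaluation of contextual bandit algorithms that keep learning while deployed. For a fixed policy, the doubly robust estimator is unbiased if, at each context and action, either the propensity or the reward model is right. It achieves this with negative weights, which cannot be replayed to a learner. We ask when the same guarantee can nevertheless be obtained in polynomial time.

Consider online logistic regression with step size $\eta$ and softmax exploration at inverse temperature $\beta$, run for $T$ rounds, and let $\Lambda=\eta\beta^2\min\{1,\eta T\}$. From $n$ logged events, we simulate the learner's entire click sequence with total variation error $O\big(e^{2\Lambda}T(\delta+\sqrt{MT/n})\big)$. Here $\delta$ is the mean *product* of the two model errors and $M$ bounds the importance weights. The bound holds in every dimension and environment, and the simulator runs in polynomial time. Conversely, if learning parity with noise is hard, no polynomial-time evaluator has error below $1/5$ when $\Lambda\ge T^\gamma$ for some $\gamma>0$, even if $\delta=0$. The same impossibility holds for LinUCB.

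## 1. Introduction

In a contextual bandit problem, a decision maker repeatedly sees a context, picks an action and learns the reward of that action alone. A news site, for instance, sees a visitor, shows an article and records whether it was clicked. Such a site typically deploys a *learning algorithm*, whose choices depend on all earlier clicks. Before doing so, it would like to predict the outcome from its existing logs.

Dudík, Erhan, Langford and Li (2014) treat two versions of this task. For a stationary policy, they show that the bias of the doubly robust (DR) estimator is the mean product of the propensity error and the reward-model error. Each model may therefore fail wherever the other is right. In particular, a reward model can cover for actions that the old system rarely or never took.

For a learning algorithm, their guarantee is weaker. Their evaluator builds a history by rejection sampling and applies DR only to score it. It requires exact propensities, and its bias bound does not improve with the reward model. The learner is still *trained* on a history that has no double robustness.

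The obstacle is that DR corrects a model by subtracting simulated events and adding real ones, and a learner cannot be shown a negative event. We prove that this obstacle is insurmountable for some standard learners and removable for others. For logistic regression with softmax exploration, we locate the boundary. With the customary step size $\eta=T^{-1/2}$ and $\beta=T^{b}$, efficient doubly robust evaluation is possible for $b\le1/4$ and, under a standard cryptographic assumption, impossible for $b>1/4$.

Section 2 reviews earlier work.

In Section 3, we construct the evaluator. The main step is a structural theorem. As a function of the learner's current weights, the expectation of any bounded function of its future has bounded norm in an explicit reproducing kernel Hilbert space. This holds uniformly over horizons, dimensions and environments. The reason is that a gradient learner cannot act on information stored in its weights without partly overwriting it. A signed sample can then be replaced by a nonnegative one that the learner's future cannot tell apart from it.

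In Section 4, we prove the converse. Beyond the threshold, a learner can read individual past events out of its weights and run an arbitrary circuit on them. So can LinUCB.

## 2. Prior Work

### 2.1 Doubly Robust Estimation and Replay

DR estimation comes from the literature on missing data (e.g., Robins, Rotnitzky and Zhao, 1994). Its product bias is optimal for several single-round problems when nothing else is known about the models (Balakrishnan, Kennedy and Wasserman, 2023; Jin and Syrgkanis, 2025). Sequential versions (Murphy, van der Laan and Robins, 2001; Jiang and Li, 2016) apply to learners, but their variance can be exponential in $T$. Marginalized versions (Kallus and Uehara, 2020) need the log to cover the target's states, which here would be the learner's weight vectors.

Replay (Li et al., 2011) and its refinement by Dudík et al. (2014) have polynomial cost, but rely on correct propensities. Praharaj et al. (2026) obtain asymptotic confidence intervals for learning algorithms by fitting a simulator, in bandits without contexts and with a known logging policy. Luedtke and Fukumizu (2025) train doubly robust generative models for a single counterfactual outcome. None of these gives product bias at polynomial cost for the learners studied here. Bhattacharya and Sen (2025) prove computational hardness for a different causal problem, estimation under interference.

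### 2.2 Kernels and Gradient Descent

Our algorithm uses known components: kernel mean matching (Huang et al., 2006), DR kernel embeddings (Fawkes et al., 2024), and Frank–Wolfe resampling inside a sequential simulation (Lacoste-Julien, Lindsten and Bach, 2015). Such methods need the relevant test functions to have small norm. Our contribution is to prove this for the value functions of a learner.

Our kernel is a power of the one used for halfspaces by Shalev-Shwartz, Shamir and Sridharan (2011). We use standard facts from Agler and McCarthy (2002) and a kernel proof of Littlewood's subordination principle (cf. Jury, 2007). Contraction of gradient steps also underlies stability bounds (Hardt, Recht and Singer, 2016) and privacy amplification (Feldman et al., 2018).

The idea of making gradient descent emulate a circuit, and thereby solve parity equations, is due to Abbe and Sandon (2020); see also Abbe et al. (2021). They design a neural network for the purpose. Our models are generalized linear, and the computation is carried out by the choice of actions.

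## 3. Evaluation of Softmax Learners

### 3.1 Problem Definition

Contexts are drawn IID from an unknown law $D$. There are $K$ actions, and rewards $r\in[0,1]$ have an unknown conditional law $Q(\cdot|x,a)$. The log is $z_n=(x_k,a_k,r_k)_{k\le n}$, where $a_k$ is drawn from an unknown policy $\mu_k(\cdot|x_k)$ that may depend on $z_{k-1}$.

The evaluator receives the numbers $\hat\mu_k(a_k|x_k)$, where the function $\hat\mu_k$ is determined by $z_{k-1}$. It can also sample from a fixed reward model $\hat Q(\cdot|x,a)$ on $[0,1]$. For clicks, $\hat Q$ is just an estimated click probability. The errors of the two models are
$$\varrho_k(x,a)=\frac{\mu_k(a|x)}{\hat\mu_k(a|x)},\qquad \Delta(x,a)=\tfrac12\big\|\hat Q(\cdot|x,a)-Q(\cdot|x,a)\big\|_1,$$
where $\|\cdot\|_1$ is the total mass of the absolute value of a signed measure.

**Assumption 3.1.** There are $M\ge1$ and $\delta\ge0$ such that, almost surely and for all $k$,
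$$\hat\mu_k\ge 1/M,\qquad \varrho_k\le2,\qquad \mathbf E_{x\sim D}\Big[\max_a|1-\varrho_k(x,a)|\,\Delta(x,a)\Big]\le\delta .$$

The true propensities may vanish. With perfect logging, one can take $\hat\mu_k=\max\{\mu_k,1/M\}$, and then $\delta$ involves the reward model only on poorly explored pairs.

A *softmax learner* has features $\phi(x,a)\in\mathbb R^d$ with $\|\phi\|\le1$, a reference policy $\pi_0$, initial weights $\theta_0$, and parameters $\eta,\beta>0$. Let $\sigma(s)=1/(1+e^{-s})$. In state $\theta$, the learner predicts and acts by
$$q_\theta(x,a)=\sigma(\langle\theta,\phi(x,a)\rangle),\qquad \pi_\theta(a|x)\propto\pi_0(a|x)\,e^{\beta q_\theta(x,a)} .$$
After an event $e=(x,a,r)$, it moves to $\theta+\eta g_\theta(e)$, where
$$g_\theta(e)=\big(r-q_\theta(x,a)\big)\phi(x,a).$$
The logistic model need not be correct. We write
$$\Lambda=\eta\beta^2\min\{1,\eta T\}.$$

**Assumption 3.2.** $\eta\le1/12$ and $\beta\eta\le1/4$.

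Since $(\beta\eta)^2=\Lambda\max\{\eta,1/T\}$, this holds for large $T$ whenever $\Lambda=O(\log T)$ and $\eta$ decays polynomially.

Let $\mathcal F$ be the set of functions $f:[0,1]^T\to[0,1]$ that are affine in each coordinate. Our goal is to estimate
$$V_f=\mathbf E[f(r_1,\dots,r_T)],$$
where the rewards come from a live run of the learner. The average reward belongs to $\mathcal F$, and we denote its expectation by $V$. For clicks, $\mathcal F$ includes the indicator of every event concerning the click sequence.

### 3.2 Existing Approaches

The direct method runs the learner against $\hat Q$, and so inherits the errors of $\hat Q$. Rejection sampling shows the learner real rewards, but tilts the law of $(x,a)$ by $\varrho_k$. This changes what is learned even if $\hat Q$ is exact. One could also train the learner on DR-imputed rewards. That corrects the mean of each gradient step but changes its noise, so a different algorithm is evaluated.

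### 3.3 A Doubly Robust Simulator

Define
$$(N,\lambda)=\begin{cases}\big(\lceil8\eta\beta^2\rceil,\ 1\big)&\text{if }\eta T\ge1,\\ \big(1,\ (1-\beta^2\eta^2)^{-1}\big)&\text{if }\eta T<1.\end{cases}$$
On the open unit ball $\mathbb B$ of $\mathbb R^d$, let
$$\Gamma(u,u')=(1-\langle u,u'\rangle)^{-N}.$$
In state $\theta$, we compare two events by the kernel
$$\kappa_\theta(e,e')=\big(rr'+(1-r)(1-r')\big)\,\Gamma\big(g_\theta(e)/2,\ g_\theta(e')/2\big).$$
For a signed measure $\nu$ on events, put $\|\nu\|_\theta^2=\iint\kappa_\theta\,d\nu\,d\nu$. Since $\|g_\theta\|\le1$,
$$\|\nu\|_\theta\le B\|\nu\|_1,\qquad B=(4/3)^{N/2}.\tag{3.1}$$
We write $[e]$ for the point mass at $e$.

**Algorithm 1 (DR-sim).** Split a log of size $n=mT$ into $T$ consecutive blocks of size $m$. Start from $\theta=\theta_0$. For $t=1,\dots,T$:

1. For each $k$ in block $t$ and each action $a$, draw $\tilde r_{k,a}\sim\hat Q(\cdot|x_k,a)$.
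2. With $w_k=\pi_\theta(a_k|x_k)/\hat\mu_k(a_k|x_k)$, let $\hat\nu_t$ be the average over the block of
$$\xi_k=\sum_a\pi_\theta(a|x_k)\,[x_k,a,\tilde r_{k,a}]+w_k\big([x_k,a_k,r_k]-[x_k,a_k,\tilde r_{k,a_k}]\big).$$
3. Among probability measures on these $m(K+1)$ events, find $\nu_t$ that minimizes $\|\nu_t-\hat\nu_t\|_\theta$ to within $B/\sqrt m$.
4. Draw $e\sim\nu_t$, output its reward $R_t$, and set $\theta\leftarrow\theta+\eta g_\theta(e)$.

Step 2 is the stationary DR estimator, written as a signed measure. Step 3 removes the negative weights.

Step 3 minimizes a squared distance over a polytope of diameter at most $2B$. After $j$ Frank–Wolfe iterations, the squared distance is within $16B^2/(j+2)$ of its minimum (Jaggi, 2013, Theorem 1). Thus $16m$ iterations suffice, and a run takes $O(Tm^2K^2d)$ arithmetic operations.

Our estimate is $\hat V_f=\mathbf E[f(R_1,\dots,R_T)\mid z_n]$. Averaging $J$ runs on the *same* log approximates it with expected error at most $1/(2\sqrt J)$.

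### 3.4 Analysis

Assumptions 3.1 and 3.2 are in force throughout. The lemmas are proved in Appendix A.

#### 3.4.1 Regularity of the value function

Write $A\preceq A'$ if $A'-A$ is a positive semidefinite kernel. By the Schur product theorem, this order is preserved under pointwise multiplication by a positive semidefinite kernel. A function $W$ has norm at most $C$ in the Hilbert space of $\Gamma$ if and only if $W(u)W(u')\preceq C^2\Gamma(u,u')$.

Fix $\theta$ and $x$, and compare two learners in states $\theta$ and $\theta+2\eta u$. Define
$$G_a(u)=q_{\theta+2\eta u}(x,a)-q_\theta(x,a),$$
$$F_a(u)=u-\tfrac12G_a(u)\phi(x,a),\qquad h_a(u)=1-e^{-\beta G_a(u)}.$$
If both learners process the event $(x,a,r)$, their new states differ by $2\eta F_a(u)$, whatever the reward. The function $h_a$ measures how much $u$ affects the choice of $a$. The next lemma says that the contraction $F_a$ pays for this effect.

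**Lemma 3.3.** *The map $F_a$ sends $\mathbb B$ into itself, and*
$$\Gamma\big(F_a(u),F_a(u')\big)\preceq\lambda\big(1-h_a(u)h_a(u')\big)\Gamma(u,u').$$

**Theorem 3.4.** *Fix any environment, any state $\theta$, and any function of the next $j$ events with values in $[-1,1]$. Let $W(u)$ be its expectation when the learner starts from $\theta+2\eta u$. Then $W$ has norm at most $\lambda^{j/2}$ in the Hilbert space of $\Gamma$.*

*Proof.* We use induction on $j$. For $j=0$, the function $W$ is constant, and $1\preceq\Gamma$.

For $j\ge1$, let $E_a=e^{\beta G_a}$, $Z=\sum_a\pi_\theta(a|x)E_a$ and $\ell_a=E_a/Z$. Then $\pi_{\theta+2\eta u}(a|x)=\pi_\theta(a|x)\ell_a(u)$, so
$$W(u)=\mathbf E\big[\ell_a(u)\,W_{x,a,r}(F_a(u))\big].$$
Here $(x,a,r)$ is the first event of a run from $\theta$, and $W_{x,a,r}$ is a function of the same kind for $j-1$ events, centered at the updated state.

Let a prime denote evaluation at $u'$. Apply Jensen's inequality to the square of a finite linear combination of values of $W$. Together with the induction hypothesis and Lemma 3.3, this gives
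$$WW'\preceq\lambda^{j-1}\,\mathbf E\big[\ell_a\ell_a'\,\Gamma(F_a,F_a')\big]\preceq\lambda^{j}\,\mathbf E\big[\ell_a\ell_a'(1-h_ah_a')\big]\,\Gamma .$$
Since $E_ah_a=E_a-1$, we have $E_aE_a'(1-h_ah_a')=E_a+E_a'-1$. Hence, for each $x$,
$$\sum_a\pi_\theta(a|x)\,\ell_a\ell_a'(1-h_ah_a')=\frac{Z+Z'-1}{ZZ'}=1-\Big(1-\frac1Z\Big)\Big(1-\frac1{Z'}\Big)\preceq1 .$$
Therefore $WW'\preceq\lambda^j\Gamma$. ∎

When $\lambda=1$, the bound does not grow with the horizon. No mixing, convergence or smoothness of the environment is needed.

#### 3.4.2 Finite-sample error bound

Given the past, $\xi_k$ has mean $D(dx)\,\pi_\theta(a|x)\,\tilde Q_k(dr|x,a)$, where
$$\tilde Q_k=\hat Q+\varrho_k(Q-\hat Q)=Q+(1-\varrho_k)(\hat Q-Q).$$

**Lemma 3.5.** *Let $Q^*$ be a fixed reward law with $\mathbf E_x\max_a\|\tilde Q_k-Q^*\|_1\le\varepsilon$ almost surely for all $k$. Let $\theta$ be the state at the start of step $t$, and let $P_t=D\,\pi_\theta\,Q^*$. Then*
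$$\mathbf E\|\nu_t-P_t\|_\theta\le B\big(4\varepsilon+15\sqrt{M/m}\big).$$

**Theorem 3.6.** (i) *For every softmax learner and every environment,*
$$\mathbf E\sup_{f\in\mathcal F}|\hat V_f-V_f|\le e^{2\Lambda}\,T\Big(8\delta+15\sqrt{MT/n}\Big).$$

(ii) *Suppose also that $\mu_k$ and $\hat\mu_k$ are stationary and $\tilde Q_1$ is nonnegative, as happens when $\varrho_1\le1$. Let $\delta_2^2=\mathbf E_x\max_a(1-\varrho_1)^2\chi^2(\hat Q\|Q)$. Then*
$$\mathbf E\sup_{f\in\mathcal F}|\hat V_f-V_f|\le\min\Big\{T\delta,\ \delta_2\sqrt{T/2}\Big\}+15\,e^{2\Lambda}\,T\sqrt{MT/n}.$$

*Proof.* Take $Q^*$ as in Lemma 3.5, and let $V_f^*$ be the value under $Q^*$. Let $U_t$ be the expectation of $f$ when its first $t$ arguments are $R_1,\dots,R_t$ and the learner continues from its current state in the environment $(D,Q^*)$. Thus $U_0=V_f^*$ and $U_T=f(R_1,\dots,R_T)$.

Fix the first $t-1$ steps. Then $U_t=\psi(e)$ for the event $e$ drawn in step $t$, and $U_{t-1}=\int\psi\,dP_t$. Because $f$ is affine in its $t$th argument,
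$$\psi(e)-\tfrac12=r\,W_1\big(g_\theta(e)/2\big)+(1-r)\,W_0\big(g_\theta(e)/2\big).$$
Here $W_i(u)$ is the expectation of $f-\frac12$ with $t$th argument $i$, when the run continues from $\theta+2\eta u$.

By Theorem 3.4, each $W_i$ has norm at most $\lambda^{T/2}/2$. Both $\nu_t$ and $P_t$ have mass one, so the Cauchy–Schwarz inequality gives
$$\Big|\int\psi\,d(\nu_t-P_t)\Big|\le\frac{\lambda^{T/2}}{\sqrt2}\,\|\nu_t-P_t\|_\theta .$$
The right side does not depend on $f$. We telescope $U_T-U_0$ conditionally on the log and then apply Lemma 3.5. Both choices of $(N,\lambda)$ satisfy $B\lambda^{T/2}/\sqrt2\le e^{2\Lambda}$, so
$$\mathbf E\sup_f|\hat V_f-V_f^*|\le e^{2\Lambda}T\big(4\varepsilon+15\sqrt{M/m}\big).$$

For (i), take $Q^*=Q$ and $\varepsilon=2\delta$.

For (ii), take $Q^*=\tilde Q_1$ and $\varepsilon=0$. Coupling the runs under $\tilde Q_1$ and $Q$ round by round gives $|V_f^*-V_f|\le T\delta$. Also,
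$$\mathrm{KL}(\tilde Q_1\|Q)\le\chi^2(\tilde Q_1\|Q)=(1-\varrho_1)^2\chi^2(\hat Q\|Q).$$
By the chain rule, the divergence between the two runs is at most $T\delta_2^2$. Pinsker's inequality finishes the proof. ∎

For binary rewards and a binary reward model, the supremum over $f$ is the total variation distance between the simulated and the true click sequence. One log therefore yields learning curves and tail probabilities as well as the mean. If $\Lambda=O(\log T)$ and $\delta=0$, any inverse-polynomial accuracy is reached with polynomial time and data.

## 4. Hardness of Evaluation

### 4.1 Problem Definition

Call an evaluator *efficient and doubly robust* for a family of learners if, whenever Assumption 3.1 holds with $\delta=0$, it estimates $V$ with expected error at most $\varepsilon$ using time and data polynomial in $T,d,K,M$ and $1/\varepsilon$. It may use a complete description of the learner and of $\hat Q$.

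Besides softmax learners, we consider LinUCB (Li et al., 2010; Chu et al., 2011). With $A=I+\sum\phi\phi^\top$ and $\theta=A^{-1}\sum r\phi$, summed over past rounds, it picks the action that maximizes the index
$$\langle\theta,\phi\rangle+\alpha\sqrt{\phi^\top A^{-1}\phi}.$$

We use the hardness of learning parity with noise (Blum et al., 1993).

**Assumption 4.1.** Let $s^*$ be uniform in $\{0,1\}^L$. Consider polynomially many independent pairs $(\omega,y)$, where $\omega$ is uniform in $\{0,1\}^L$ and $y$ is $\langle\omega,s^*\rangle \bmod 2$, flipped with probability $1/3$. No polynomial-size circuit distinguishes these from uniform pairs with non-negligible advantage.

**Theorem 4.2.** *Suppose Assumption 4.1 holds. For each $T$, fix the parameters of one of the following learners:*

(a) *LinUCB with $1/T\le\alpha\le T$;*

(b) *a softmax learner with $\theta_0=0$, $\eta\le1$ and $\Lambda\ge T^\gamma$, where $\gamma>0$ is a constant.*

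*For every evaluator running in time polynomial in $T$ and all large $T$, there is an instance on which $\mathbf E|\hat V-V|\ge1/5$. The instance has $K=4$, $M=3$, $\delta=0$, a stationary logging policy and perfectly recorded propensities. Its features, reference policy and reward model are explicit and have polynomial size.*

Parameters are assumed to have polynomial bit length. The real constants in our constructions can be rounded to polynomially many bits, since the inequalities we use have slack.

**Corollary 4.3.** *Let $\eta=T^{-a}$ and $\beta=T^{b}$ with $a>0$. Under Assumption 4.1, softmax learners with these parameters have an efficient doubly robust evaluator for all large $T$ if and only if*
$$2b\le a+\max\{0,a-1\}.$$

*Proof.* If the inequality holds, then $\Lambda\le1$, and Theorem 3.6 applies. Otherwise $\Lambda$ is a positive power of $T$, and Theorem 4.2 applies. ∎

### 4.2 Hard Instances

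Let $L=\lfloor T^c\rfloor$ for a small constant $c>0$. The actions are $0,1,2,3$. The *neutral reward* is $0$ for LinUCB and $1/2$ for softmax learners.

There are three kinds of context. A *payoff* context has probability $0.99$. The remaining mass is split equally among $G=\mathrm{poly}(L)$ types, so each has probability $p=1/(100G)$. One type consists of *data* contexts. The others are single *instruction* contexts.

A data context consists of a uniformly random slot number and an equation $(\omega,y)$, with $\omega$ uniform. The environment is drawn at random by choosing $s^*$ and independent uniform labels $b(\omega)\in\{0,1,2,3\}$.

- In the *planted* case, $y=\langle\omega,s^*\rangle \bmod 2$ if $b(\omega)=0$, and $y$ is uniform otherwise.
- In the *null* case, $y$ is always uniform.

On a data context, action $0$ has reward $1$ if $b(\omega)=0$ and the neutral reward otherwise. The model $\hat Q$ always predicts $1$ for this action. All other rewards are deterministic, public and predicted exactly.

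The logging policy is uniform on the three actions other than $b(\omega)$ on data contexts, and uniform on $\{1,2,3\}$ elsewhere. We set $\hat\mu\equiv1/3$. Then $\varrho\in\{0,1\}$, and $\hat Q$ is exact wherever $\varrho=0$. Hence $\delta=0$.

A live learner that plays action $0$ finds out which equations are clean. The next lemma says that it can also be made to solve them. The proof is in Appendices B and C.

**Lemma 4.4.** *In both cases of Theorem 4.2, one can choose $c$, the instructions, the features and the reference policy so that $\mathbf E[V]\ge0.99-o(1)$ in the planted case and $\mathbf E[V]\le0.51$ in the null case, for large $T$. The expectations are over the environment.*

*Proof of Theorem 4.2.* Except with negligible probability, no $\omega$ occurs twice in a polynomially long log, so we may treat the labels as independent. The logged action on a data context is then uniform.

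If this action is $0$, then $b(\omega)\ne0$, so $y$ is uniform and the reward is neutral. If it is not $0$, the reward is public and $b(\omega)=0$ has conditional probability $1/3$. The pair $(\omega,y)$ is then a parity sample with noise rate $\frac23\cdot\frac12=\frac13$ in the planted case, and is uniform in the null case.

The log can therefore be generated from the samples in Assumption 4.1. After clipping $\hat V$ to $[0,1]$, its expectations in the two cases must differ by $o(1)$. By Lemma 4.4, those of $V$ differ by at least $0.48-o(1)$. The mean error over the two cases is at least $0.24-o(1)$, and some environment attains this mean. ∎

The difficulty is computational: exhaustive search over $s^*$ separates the two cases from $O(L)$ logged data contexts.

## 5. Conclusions

Whether double robustness extends efficiently from fixed policies to learning algorithms depends on the learner. For softmax learners with $\Lambda=O(\log T)$ it does, and it extends to the law of the whole reward sequence. For $\Lambda\ge T^\gamma$, and for LinUCB, it does not, unless noisy parities can be learned.

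Our sample size is cubic in $T$, whereas replay with exact, bounded weights needs only linearly many events. We do not know the best exponent, and we have not tested the method empirically. The hard instances use designed features and leave some context–action pairs unexplored. Whether these particular learners remain hard under uniform overlap is open.

## Appendix A: Proofs of Lemmas 3.3 and 3.5

We use one direction of Pick's theorem (Agler and McCarthy, 2002). If $H$ is holomorphic on the unit disc, real on $(-1,1)$, and $|H|\le C$, then
$$\frac{C^2-H(\zeta)H(\zeta')}{1-\zeta\zeta'}\succeq0\quad\text{on }(-1,1).\tag{A.1}$$
Write $u=(\zeta,u_\perp)$, where $\zeta$ is the first coordinate. The kernel
$$(1-\zeta\zeta')\Gamma=(1-\langle u,u'\rangle)^{-(N-1)}+\langle u_\perp,u'_\perp\rangle\Gamma$$
is positive semidefinite. Multiplying it by (A.1) gives
$$H(\zeta)H(\zeta')\,\Gamma\preceq C^2\,\Gamma.\tag{A.2}$$

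**Proof of Lemma 3.3.** Drop the index $a$. The case $\phi=0$ is trivial, so rotate coordinates to make $\phi=(c,0,\dots,0)$ with $0<c\le1$. Put
$$s=\langle\theta,\phi\rangle,\qquad v=\sigma'(s)\le\tfrac14,\qquad \tau=\eta vc^2/2\le\tfrac1{96}.$$
Assumption 3.2 gives $N\tau\le(8\beta^2\eta^2+\eta)/8\le1/2$.

For complex $|y|\le1/5$,
$$\sigma(s+y)-\sigma(s)=\frac{v(e^y-1)}{1+\sigma(s)(e^y-1)}=vy\,(1+\epsilon(y)),\qquad|\epsilon(y)|\le\tfrac12,$$
because $|(e^y-1)/y-1|\le0.11$ and $|e^y-1|\le0.23$. Thus $G$ is a holomorphic function of $\zeta$ for $|\zeta|<6/5$, and
$$G=2\eta vc\,\zeta\,(1+\epsilon),\qquad |\epsilon|\le\tfrac12.\tag{A.3}$$

*Step 1: reduction to a linear map.* We have $F(u)=(f(\zeta),u_\perp)$, where $f(\zeta)=\zeta\,(1-2\tau(1+\epsilon))$. Hence $|f(\zeta)|\le(1-\tau)|\zeta|$, and $F$ maps $\mathbb B$ into itself.

Let $\bar f(\zeta)=f(\zeta/(1-\tau))$. On the unit disc, $\bar f(\zeta)=\zeta H(\zeta)$ with $|H|\le1$. Writing primes for evaluation at $\zeta'$, (A.1) gives
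$$\frac1{1-\zeta\zeta'}-\frac1{1-\bar f\bar f'}=\zeta\zeta'\cdot\frac{1-HH'}{1-\zeta\zeta'}\cdot\frac1{1-\bar f\bar f'}\succeq0 .$$
The order between positive semidefinite kernels is preserved by integer powers. We apply this termwise to the expansion
$$\Gamma(u,u')=\sum_{j\ge0}\binom{N+j-1}{j}\langle u_\perp,u'_\perp\rangle^j(1-\zeta\zeta')^{-N-j}.$$
It follows that replacing $\zeta,\zeta'$ by $\bar f(\zeta),\bar f(\zeta')$ decreases $\Gamma$ in the order $\preceq$. Substituting $(1-\tau)\zeta$ for $\zeta$, we obtain
$$\Gamma(F(u),F(u'))\preceq\Gamma(Su,Su'),\qquad Su=((1-\tau)\zeta,u_\perp).$$

*Step 2: the linear map.* We claim that
$$\Gamma(Su,Su')\preceq(1-N\tau\,\zeta\zeta')\,\Gamma(u,u').\tag{A.4}$$
Expand $\Gamma=\sum_I c_I\,u^I u'^I$ over multi-indices, where $c_I=(N+|I|-1)!/((N-1)!\,I!)$. It suffices to compare coefficients.

Let $j$ be the first entry of $I$. For $j=0$, the two sides agree. For $j\ge1$, the coefficient in $\Gamma(Su,Su')$ is $(1-\tau)^{2j}c_I$, and that in $\zeta\zeta'\Gamma$ is $c_I\,j/(N+|I|-1)$. Since $2\tau\le1/N$,
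$$1-(1-\tau)^{2j}\ge\frac{2j\tau}{1+2j\tau}\ge\frac{2N\tau j}{N+j}\ge\frac{N\tau j}{N+|I|-1}.$$
This proves (A.4).

*Step 3: the effect on the action.* On the unit disc, (A.3) gives $|\beta G|\le3\beta\eta vc|\zeta|\le3/16$. Therefore $|h|\le4\beta\eta vc|\zeta|$.

If $\eta T\ge1$, then $|h/\zeta|^2\le16\beta^2\eta^2v^2c^2\le8\eta\beta^2\tau\le N\tau$. By (A.2), $hh'\Gamma\preceq N\tau\zeta\zeta'\Gamma$. Steps 1 and 2 now give the lemma with $\lambda=1$.

If $\eta T<1$, we use $|h|\le\beta\eta$. By (A.2), $\Gamma\preceq\lambda(1-hh')\Gamma$. Steps 1 and 2 give $\Gamma(F(u),F(u'))\preceq\Gamma$, and the lemma follows. ∎

**Proof of Lemma 3.5.** Condition on the first $t-1$ steps and their blocks, which fixes $\theta$. Given the past, $w_k$ has mean at most $2$ and second moment at most $2M$. Hence $\mathbf E\|\xi_k\|_1^2\le\mathbf E(1+2w_k)^2\le17M$.

The conditional mean of $\xi_k$ is within $\varepsilon$ of $P_t$ in $\|\cdot\|_1$. By (3.1) and the orthogonality of martingale differences,
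$$\mathbf E\|\hat\nu_t-P_t\|_\theta\le B\big(\varepsilon+\sqrt{17M/m}\big).$$

We next exhibit a good feasible point for step 3. Since $\tilde Q_k\le\hat Q+\varrho_kQ$, the positive part $\tilde Q_k^+$ has a density with values in $[0,1]$ relative to $\hat Q+\varrho_kQ$. Form $\xi_k^+$ from $\xi_k$ by deleting the subtracted point mass and multiplying every other point mass by this density.

The measure $\xi_k^+$ is nonnegative, has conditional mean $D\pi_\theta\tilde Q_k^+$, and satisfies $\mathbf E\|\xi_k^+\|_1^2\le\mathbf E(1+w_k)^2\le7M$. Since $Q^*\ge0$, we also have $\|\tilde Q_k^+-Q^*\|_1\le\|\tilde Q_k-Q^*\|_1$.

Let $\nu^+$ be the block average of the $\xi_k^+$, and let $Y$ be its mass. As above,
$$\mathbf E\|\nu^+-P_t\|_\theta\le B\big(\varepsilon+\sqrt{7M/m}\big),\qquad\mathbf E|Y-1|\le\varepsilon+\sqrt{7M/m}.$$
Let $\nu^0=\nu^+/Y$, or any feasible point if $Y=0$. Then $\|\nu^0-\nu^+\|_1=|Y-1|$. By the choice of $\nu_t$,
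$$\|\nu_t-P_t\|_\theta\le\|\nu^0-P_t\|_\theta+2\|\hat\nu_t-P_t\|_\theta+B/\sqrt m .$$
Take expectations and use $2\sqrt7+2\sqrt{17}+1<15$. ∎

## Appendix B: Proof of Lemma 4.4 for LinUCB

Here and in Appendix C, "whp" means with probability $1-o(1)$ over the environment and a live run. Whp no $\omega$ repeats during the run, so we treat the labels as independent.

A circuit of size $\mathrm{poly}(L)$ can decide whether $\mathrm{poly}(L)$ linear equations over $\{0,1\}^L$ have a common solution. By De Morgan's laws, we may take it to consist of AND and OR gates whose inputs are *literals*, that is, bits of the equations and their negations. We write each AND gate as a rule $j\leftarrow i\wedge i'$, and each OR gate as two rules with $i=i'$. Each rule is an instruction context.

**Small features.** We use features $\phi=\epsilon v$ with $\epsilon=T^{-6}$ and $\|v\|\le L$. Let $w=\sum rv$, summed over past rounds. Since $\|A^{-1}-I\|\le T\epsilon^2L^2$, the index divided by $\epsilon^2$ equals
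$$\langle w,v\rangle+\alpha\|v\|/\epsilon+O\big(\epsilon^2T^2L^4+\alpha\epsilon TL^3\big).$$
The error term is $o(1)$.

Below, every action other than $0$ has reward $0$ and a vector shorter than that of action $0$ by at least a constant. We lengthen it along one extra coordinate, on which $w$ always vanishes, until its norm equals that of action $0$ plus $\epsilon h/\alpha$. Up to a common shift and $o(1)$, its score is then $\langle w,v\rangle+h$. We call $h$ its *offset*.

**Construction.** There are $2L$ slots. There is one coordinate for each gate, and $2(L+1)$ coordinates for the literals of each slot. Let $\mathbf e_i$ be the coordinate vectors.

- On a data context, action $0$ has the indicator of the $L+1$ literals of its slot that $(\omega,y)$ makes true. The other actions have $2/3$ times the indicator of the whole slot, with offset $-1/4$.
- On the rule $j\leftarrow i\wedge i'$, action $0$ has vector $\mathbf e_j$ and reward $1$. Action $1$ has $-\mathbf e_i/2$, and actions $2,3$ have $-\mathbf e_{i'}/2$, all with offset $1/4$.
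- The payoff context is a rule with a new head, whose premises are both the output gate.

**Analysis.** On an empty slot, the learner plays action $0$. This stores the equation in $w$ exactly when $b(\omega)=0$. On a filled slot, action $0$ scores the number of bits on which the new and stored equations agree. Whp this never exceeds $0.6(L+1)$, whereas the other actions score $\frac23(L+1)-\frac14$. So each slot is filled only once.

If $w_j=0$, a rule with head $j$ plays action $0$ exactly when $w_i,w_{i'}\ge1$. Hence only true gates become positive, and each does so once an enabled rule for it is drawn. Whp all slots are filled and the circuit is evaluated within $\mathrm{poly}(L)$ rounds, which is $o(T)$ for small $c$.

In the planted case, $s^*$ solves the stored equations. All later payoff contexts yield reward $1$, so $\mathbf E[V]\ge0.99-o(1)$.

In the null case, the $2L$ stored right-hand sides are uniform. The system is solvable with probability at most $2^{L}2^{-2L}$, so $\mathbf E[V]\le0.01+o(1)$. ∎

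## Appendix C: Proof of Lemma 4.4 for Softmax Learners

A single event now changes the action probabilities only slightly, so each stored bit must be amplified before the circuit can use it. We use $L^5$ slots of $L+1$ bits, where an empty slot represents the equation $0=0$.

Assume $\gamma\le1$, and put
$$v_0=\min\{\beta\eta,L^{-2}\},\qquad\vartheta=\frac{v_0}{20L},\qquad v_1=\frac{p\vartheta^2}{100L}.$$
We have $\beta\ge\sqrt\Lambda$ and $v_0^2\min\{\beta/v_0,T\}\ge\min\{\Lambda,\beta/L^2,T/L^4\}$. So, for any prescribed constant $C$, a small enough $c$ ensures
$$\beta\ge L^C,\qquad\min\{\beta/v_0,\,T\}\ge L^C/v_0^2.\tag{C.1}$$

**Registers.** Each coordinate $i$ is a *register* with a speed $v\in\{v_0,v_1\}$. Define
$$\epsilon_i=\sqrt{v/(\beta\eta)}\le1,\qquad s_i=\epsilon_i\theta_i,\qquad X_i=\beta\big(\sigma(s_i)-\tfrac12\big).$$
We call $X_i$ its *level*. For $|s_i|\le1$, we have $\beta/6\le dX_i/ds_i\le\beta/4$.

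An action with feature $\pm\epsilon_i\mathbf e_i$ is chosen with probability proportional to its reference weight times $e^{\pm X_i}$. We use two kinds of such action.

- A *push* $\pm i$ has reward $1$. It changes $s_i$ by $(v/\beta)(1-\sigma(s_i))$ or by $-(v/\beta)\sigma(s_i)$, respectively.
- A *probe* $\pm i$ has reward $1/2$. It moves $s_i$ toward zero by at most $(v/\beta)|s_i|/4$.

There is a register of speed $v_0$ for each stored bit, and one more for a clock. There is a register of speed $v_1$ for each gate, and one called the *amplifier* for each stored bit.

**Contexts.** Reference weights are normalized to give $\pi_0$. Unlisted actions have weight $0$ and reward $1/2$.

- *Data.* Action $0$, called a *write*, has weight $16Lv_0$. Its feature is the bit vector $(\omega,y)$, placed in its slot and multiplied by $\epsilon_i/L$. Action $1$ pushes the clock upward and has weight $1$.
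- *Amplifier $j$ of bit $i$.* There are two instructions, one for each sign. They offer push $\pm j$ with weight $1$ and probe $\mp i$ with weight $e^{\pm\vartheta}$.
- *Rule.* Each premise is a signed register: $+i$ for a gate, or $\pm i$ for an amplifier, representing a bit or its negation. The level of a premise $\pm i$ is $\pm X_i$. The instruction offers an upward push of the head with weight $1$, and probe $\mp i$ with weight $e^L$ for each premise $\pm i$.
- *Payoff.* Action $0$ has zero feature, reward $1$ and weight $1$. Action $1$ is probe $-o$ with weight $e^L$, where $o$ is the output gate.

Whp no action is ever chosen when its conditional probability is below $e^{2-L}$. We work on this event.

**Step 1: storing equations.** After $j$ pushes, the clock level $X$ satisfies
$$\min\{v_0j/24,\ \beta/6\}\le X\le v_0j/8.$$
Until some slot is written twice, the odds of a write are $16Lv_0e^{-X}$ on an empty slot, and at most twice this on any other. Summing over $j$, the expected number of writes up to that time is $O(L)$, so whp there are fewer than $L^2$. Each of the first $L^2$ writes hits a previously written slot with probability $O(L^2/L^5)$. Hence whp no slot is written twice.

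A write to an empty slot stores the equation if the reward is $1$, and changes nothing otherwise. Each of the first $\lfloor1/v_0\rfloor$ data contexts stores an equation with conditional probability at least $3Lv_0$, for large $L$. So whp at least $2L$ equations are stored. The choice to write into an empty slot does not depend on $y$. As in Appendix B, the stored system is therefore solvable in the planted case and whp unsolvable in the null case.

By a time $t_1=O(L/(pv_0))$, the clock level whp exceeds $L$, and there are no further writes.

Put $t_2=t_1+C'GL/(pv_1)$ for a large absolute constant $C'$. Then $t_2=\mathrm{poly}(L)/v_0^2$, so (C.1) gives $t_2=o(\min\{\beta/v_0,T\})$. A stored one starts at level $(2.5-o(1))\vartheta$, and probes reduce it by a factor $1-o(1)$ up to time $t_2$. A zero stays at level $0$. Thus, between $t_1$ and $t_2$,
$$X_i-\vartheta\ge\vartheta\ \text{ for a one},\qquad X_i-\vartheta=-\vartheta\ \text{ for a zero}.\tag{C.2}$$
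At all times, $|X_i-\vartheta|\le2\vartheta$.

**Step 2: a drift estimate.** For a register of speed $v_1$, the quantity $S=\beta s/v_1$ changes by at most $1$ per round. We call its conditional expected change the *drift*.

By Azuma's inequality and a union bound, whp the martingale part of $S$ is at most $\sqrt{2Lw}$ in absolute value over every window of $w$ rounds, for every such register. If the drift is at least $\rho$ throughout a window, $S$ therefore gains at least $\rho w/2-L/\rho$. In terms of levels, this gives:

> $(\ast)$ If each round of a window of length $w$ starts with $|X|\le4L$ and has drift at least $\rho\ge p\vartheta/12$, then $X$ gains at least $v_1\rho w/12-\vartheta/30$.

The same holds with signs reversed.

**Step 3: amplification.** Let $j$ be the amplifier of bit $i$. Up to time $t_1$, we have $|X_j|\le v_1t_1/4=o(\vartheta)$.

Put $Z=X_j+X_i-\vartheta$. The two instructions push with probabilities $\sigma(Z)$ and $\sigma(-Z)$, so together they contribute the drift
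$$p\big[\sigma(Z)(1-\sigma(s_j))-\sigma(-Z)\sigma(s_j)\big]=p\big[\sigma(Z)-\sigma(s_j)\big].$$
Probes of $j$ contribute at most $|s_j|/4$ in absolute value.

Suppose the bit is a one, the time lies in $[t_1,t_2]$, and $-\vartheta/2\le X_j\le4L$. By (C.2), $Z\ge\max\{\vartheta/2,|X_j|\}$. Using $|s_j|\le6|X_j|/\beta$ and (C.1), the drift is at least
$$\frac p5\min\{Z,1\}-\frac{3|X_j|}\beta\ \ge\ \frac p6\min\{Z,1\}.$$

By $(\ast)$, the level does not fall below $-\vartheta/2$, and reaches $\vartheta$ within $O(1/(pv_1))$ rounds. From any level $x\in[\vartheta,3L]$, it stays above $x/2$ and reaches $\min\{2x,3L\}$ within $O(\max\{1,x\}/(pv_1))$ rounds. There are $O(\log T)$ doublings, so it reaches $3L$ within $O(L/(pv_1))$ rounds.

When $2L\le X_j\le4L$, we have $Z\ge1$ even if the stored bit has faded, and the drift is at least $p/6$. By $(\ast)$, the level never again falls below $2L$.

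For a zero, the same argument applies to $-X_j$. Thus every true literal reaches and keeps level at least $2L$, and no false literal ever exceeds level $1$.

**Step 4: the circuit.** We proceed through the gates in topological order. Every rule for a false gate has a premise of level at most $1$. While the gate is at level $0$, its push has probability at most $e^{1-L}$, and probes do not move it. So it stays at level $0$.

A true gate always has nonnegative level. Once both premises of one of its rules stay above $2L$, that rule pushes with probability $1-o(1)$. By (C.1), the drift is then at least $p/6$ while the level is at most $4L$. By $(\ast)$, the gate reaches $3L$ within $O(L/(pv_1))$ rounds and stays above $2L$.

The circuit is thus evaluated by time $t_2=o(T)$. In the planted case, every later payoff context yields reward $1$, so $\mathbf E[V]\ge0.99-o(1)$. In the null case, whp every payoff context yields $1/2$, so $\mathbf E[V]\le0.505+o(1)$. ∎
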